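\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Vt}{\mathrm V}
\newcommand{\Gaus}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xh}{\hat x}

\title{Finite Width Residual Networks: Exact Gradient Laws Beyond Mean Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradients in randomly initialized residual networks of finite width.
At infinite width, and under a gradient independence axiom, Yang and Schoenholz found that the squared gradient grows with the depth $L$ like $\exp(\Theta(\sqrt L))$ for tanh, and like a power $L^R$ for $\alpha$-ReLU with $3/4<\alpha<1$.
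We determine the growth, without the axiom, at every fixed width $N\ge5$, for tanh and for all $0<\alpha<1$.
For $\alpha>1/2$ it is almost surely polynomial, and we compute the exponent of every singular value of the Jacobian.
At $\alpha=1/2$ the logarithm of the squared gradient is asymptotic to $\frac{N-3}{4(N-2)}\log^2L$.
For tanh and for $\alpha<1/2$ the growth is stretched exponential, with a random rate whose law we identify.
We also bound the error of the mean field laws, on the logarithmic scale, simultaneously in width and depth.
It is $O(1+\sqrt{L/N})$ for tanh and $O(1+N^{-1}\log L)$ for $\alpha>1/2$, and both powers of $N$ are optimal.
Finally, finite width can reverse the mean field prediction of chaos: for $\alpha=0.9$ the network contracts infinitesimal angles at every width from $3$ to $127$.
\end{abstract}

\section{Introduction}

Mean field theory predicts that gradients in a random feedforward network vanish or explode exponentially with depth, unless the initialization lies on the edge of chaos \cite{poole,schoenholz}.
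Yang and Schoenholz \cite{ys} showed that skip connections slow these dynamics down for every choice of the variances.
Their gradient laws are subexponential for tanh and polynomial for $\alpha$-ReLU, the power $\max(x,0)^\alpha$.
These laws describe recurrences obtained by sending the width to infinity first and by treating the backward pass as independent of the forward pass.
Why such axioms give accurate predictions is posed in \cite{ys} as an open problem.

Here we analyze the network itself, with finitely many neurons per layer and the same weights in both passes.
We improve the gradient laws of \cite{ys} in three ways.
First, we find the \textbf{exact growth law at each fixed width}; in the polynomial regime we do so for all singular values of the Jacobian.
Second, we cover \textbf{every $\alpha\in(0,1)$}.
This includes $\alpha\le1/2$, where the mean field gradient is infinite and two new laws appear.
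Third, we prove \textbf{error bounds that hold for all widths $N\ge7$ and all depths at once}.
In particular the polynomial law is correct, up to a factor bounded in probability, until the depth is exponential in the width.

Our results concern the full residual architecture of \cite{ys} and its Jacobian at one input.
We do not treat their reduced architecture, the exponential case $\alpha=1$, or two inputs at a positive distance.
The main text explains the results, and the appendices contain the formal statements and complete proofs.

\section{Background}

Yang \cite{yang} justified gradient independence in the limit of infinite width at fixed depth, under regularity conditions on the nonlinearity.
Doshi, He and Gromov \cite{doshi} studied the large depth behavior of residual Jacobians further, again after taking the width to infinity.

For ReLU, Hanin and Nica \cite{hn} and Li, Nica and Roy \cite{lnr} obtained log-Gaussian limits for feedforward and residual networks whose depth is proportional to their width.
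Kogler, Schwarz and Kittle \cite{ksk} proved a law of large numbers and a central limit theorem for leaky ReLU feedforward networks of fixed width.
These works use homogeneity of degree one, which makes all layers statistically alike.
Another line of work multiplies each residual branch by $L^{-1/2}$.
This gives a diffusion on a bounded time interval \cite{pf,hayou}, and the limits in width and depth then commute \cite{hy}.
The networks of \cite{ys} have neither property.
Their branches are unscaled, and the effect of a layer depends on the random length of the activation that enters it.

Closest in spirit to our finite width corrections is the work of Caesar \cite{caesar}.
It expands the Lyapunov exponent of feedforward networks to order $1/N$, includes a term for the alignment of a perturbation with the signal, and finds that finite width favors order.
In our setting the alignment can be solved exactly at every width.
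We are not aware of an earlier determination of the subexponential laws of \cite{ys} at finite width.

Our methods draw on the computation of Lyapunov spectra through volumes and isotropy, due to Newman \cite{newman} and Le Jan \cite{lejan}, and on Khasminskii's idea of averaging over an angular diffusion \cite{khas}.

\section{Preliminaries}

Fix an input $x_0\in\R^N\setminus\{0\}$. The \textbf{full residual network} is
\[
x_l=x_{l-1}+V_l\phi(h_l)+a_l,\qquad h_l=W_lx_{l-1}+b_l .
\]
The entries of $W_l,V_l,b_l,a_l$ are independent centered Gaussians with variances $\sigma_w^2/N$, $\sigma_v^2/N$, $\sigma_b^2$, $\sigma_a^2$, all positive.
We put $\sigma=\sigma_v\sigma_w$ and $\Vt f(q)=\E f(h)^2$ for $h\sim\Gaus(0,q)$.
The nonlinearity $\phi$ is either $\psi_\alpha(x)=\max(x,0)^\alpha$ with $0<\alpha<1$, or $\tanh$, to which we assign $\alpha=0$.
With $c_\alpha=\Vt\psi_\alpha(1)$, let
\[
K=\sigma_v^2\sigma_w^{2\alpha}c_\alpha\quad\text{for }\psi_\alpha,\qquad K=\sigma_v^2+\sigma_a^2\quad\text{for }\tanh .
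\]

\begin{defn}
The \textbf{length quantities} are the random variables $p_l=|x_l|^2/N$ and $q_l=\sigma_w^2p_{l-1}+\sigma_b^2$.
The Jacobian $J_L=\partial x_L/\partial x_0$ has singular values $s_1\ge\dots\ge s_N$.
The \textbf{gradient gain} is $G_L=\|J_L\|_F^2/N$.
\end{defn}

Thus $G_L$ is the factor by which backpropagation multiplies the squared norm of a gradient, averaged over a uniformly random direction at the last layer.
There is no averaging over the weights.
Since $s_1^2/N\le G_L\le s_1^2$, our fixed width laws also hold for the worst direction.

\begin{defn}
The \textbf{mean field quantities} are given by $\bar p_0=p_0$ and
\[
\bar q_l=\sigma_w^2\bar p_{l-1}+\sigma_b^2,\qquad
\bar p_l=\bar p_{l-1}+\sigma_v^2\Vt\phi(\bar q_l)+\sigma_a^2,\qquad
\bar G_L=\prod_{l\le L}(1+\gamma(\bar q_l)),
\]
where $\gamma(q)=\sigma^2\Vt\dot\phi(q)$.
\end{defn}

In the notation of \cite{ys}, $\bar G_L=\chi^{(0)}/\chi^{(L)}$. The gradient laws in Appendix B of that paper give
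\begin{align}
\log\bar G_L&=\mathcal A\sqrt L+\mathcal B\log L+O(1),&\mathcal A&=\frac43\sqrt{\frac2\pi}\,\frac{\sigma_v^2\sigma_w}{\sqrt K}&&(\tanh),\label{eq:mftanh}\\
\log\bar G_L&=R\log L+O(1),&R&=\frac{\alpha^2}{(1-\alpha)(2\alpha-1)}&&(\tfrac34<\alpha<1),\label{eq:mfrelu}
\end{align}
with an explicit constant $\mathcal B$.

\begin{defn}
Let $e\in\R^n$ be a unit vector and $Z\sim\Gaus(0,I_n)$.
Put $X_n(t)=|e+\sqrt tZ|^2$ and $\Psi_n(t)=\E\log X_n(t)$.
Let $B$ be a standard Brownian motion in $\R^N$.
Put $P(t)=|B(t)|^2/N$ and $I_r(t)=\int_0^tP(s)^{-r}ds$ for $0\le r<1$.
For $0\le\alpha<1/2$ and $\zeta\sim\Gaus(0,1)$ define
\[
\beta=\frac{1-2\alpha}{2(1-\alpha)},\qquad
\Gamma_N=\frac N{\sqrt{2\pi}}\int_\R\E\,\Psi_{N-1}\Big(\frac{\sigma^2\dot\phi(h)^2\zeta^2}{N^2}\Big)dh,\qquad
\Xi_N=I_{\alpha+1/2}\big(I_\alpha^{-1}(1)\big).
\]
\end{defn}

\paragraph{Asymptotic notations.}
We write $f\sim g$ if $f/g\to1$, and $\Rightarrow$ for convergence in law.
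For a matrix, $|\cdot|$ is the operator norm; for a random variable, $\|\cdot\|_r$ is the $L^r$ norm.
Constants may depend on $\phi$, the variances and $p_0$.
They may also depend on $N$, except where we say otherwise.

\section{Overview}

Conditionally on $W_l$ and $b_l$, the increments of the activation and of all tangent vectors are jointly Gaussian, with independent and identically distributed coordinates.
This holds exactly at every width, and it takes the place of the central limit theorem in mean field theory.
It makes $x_l$ a Brownian motion observed along a random clock.

The backward pass depends on the forward pass because $W_lx_{l-1}$ enters $\dot\phi(h_l)$.
A tangent vector parallel to $x_{l-1}$ is stretched less than one orthogonal to it.
The effect of this depends on $\alpha$.

When $\alpha>1/2$, tangent vectors and the activation rotate at comparable speeds.
The angle between the activation and a tangent $k$-plane then behaves like a one-dimensional diffusion in the time $\log l$.
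Its stationary law is explicit and determines the sum of the first $k$ exponents.

When $\alpha\le1/2$, growth comes from neurons whose pre-activations are far below their typical size.
Tangent vectors now move much faster than the activation, and their growth takes place in its orthogonal complement.
This is why $\Psi_{N-1}$ appears in $\Gamma_N$.

The lower bounds in this second regime, and those that are uniform in the width, come from one inequality for the area spanned by the activation and a tangent vector (Lemma~\ref{lem:area}).
It holds however closely the two are aligned, so it can replace the gradient independence axiom.

\section{Theoretical Results}

Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\caption{Growth of $\log G_L$. The last column bounds the expected absolute difference from the mean field law, for all $N\ge7$ and $L\ge1$. The mean field law in the last row is stated in \cite{ys} for $\alpha>3/4$.}
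\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
&Mean field&Fixed width, leading term&Error of mean field\\
\midrule
tanh&\eqref{eq:mftanh}&(random)$\,\cdot\sqrt L$, \ \ref{thm:tanh}&$O(1+\sqrt{L/N})$, \ \ref{thm:tanhunif}\\[2pt]
$0<\alpha<\frac12$&$\infty$&(random)$\,\cdot L^\beta$, \ \ref{thm:small}&\\[2pt]
$\alpha=\frac12$&$\infty$&$\frac{N-3}{4(N-2)}\log^2L$, \ \ref{thm:small}&\\[2pt]
$\frac12<\alpha<1$&$R\log L$&$R_N\log L$, \ \ref{thm:spectrum}&$O(1+N^{-1}\log L)$, \ \ref{thm:reluunif}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Tanh}

\paragraph{Forward dynamics.}
A neuron in layer $l$ is unsaturated with probability of order $q_l^{-1/2}$.
The relevant forward quantity is therefore $\sum_{l\le L}q_l^{-1/2}$.
Divided by $\sqrt L$, it converges in law to a multiple of $\Xi_N=\sqrt N\int_0^1|B(t)|^{-1}dt$ (Lemma~\ref{lem:clock}).

\paragraph{Backward dynamics.}
The order $\sqrt L$ in \eqref{eq:mftanh} survives at finite width, but \textbf{its coefficient is random}:
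\[
\frac{\log G_L}{\sqrt L}\Rightarrow\frac{\Gamma_N}{\sigma_w\sqrt K}\,\Xi_N .
\]
As $N\to\infty$ the right side tends to $\mathcal A$, with fluctuations of order $N^{-1/2}$.
The uniform bound shows that $\log G_L/\sqrt L\to\mathcal A$ in probability however $N$ and $L$ tend to infinity.
When $L=O(N)$, the whole expansion \eqref{eq:mftanh} holds for $G_L$, with an error bounded in probability.

\subsection{$\alpha$-ReLU}

\paragraph{Forward dynamics.}
For every $N\ge3$ we have $p_L=L^{1/(1-\alpha)+o(1)}$ almost surely (Lemma~\ref{lem:clock}).
The mean field exponent of the length thus has no finite width correction.

\paragraph{Backward dynamics.}
For $\alpha>1/2$ we have $G_L=L^{R_N+o(1)}$ almost surely.
The exponent $R_N$ is given by a ratio of two one-dimensional integrals, does not depend on the variances, and is strictly smaller than $R$.
For large $N$,
\begin{equation}\label{eq:expansion}
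R_N=R\Big(1-\frac{2(\alpha^2+2\alpha-1)}{(3\alpha-1)N}+o(N^{-1})\Big).
\end{equation}
The authors of \cite{ys} note that their recurrence makes sense for $\alpha>1/2$.
They restrict their claim to $\alpha>3/4$ because $\dot\phi(h)^2$ has infinite variance otherwise.
Our results show that \textbf{the growth law changes at $1/2$ and not at $3/4$}.
The constants in our error bound are not uniform as $\alpha\downarrow1/2$, so this does not conflict with the discrepancies they observed there at moderate depth.

The correction to $R$ can change the phase of the network.
The ratio $G_L/p_L$ controls the sensitivity of the direction of $x_L$ to the input.
Its mean field exponent is $R-\frac1{1-\alpha}=\frac{1-\alpha}{2\alpha-1}$, which is always positive.
The true exponent is negative whenever
\begin{equation}\label{eq:ordered}
3\le N\le\frac{2\alpha(2\alpha-1)(5\alpha-3)}{(1-\alpha)^2(3\alpha-1)} .
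\end{equation}
The upper limit exceeds $127$ at $\alpha=0.9$ and grows like $2(1-\alpha)^{-2}$ as $\alpha\to1$.

\section{Conclusion}

Subexponential gradient growth is a property of residual networks of fixed width, and it needs no independence axiom.
The dependence between the two passes lowers the polynomial exponent by an amount of order $1/N$, which explains the accuracy of the axiom even at very large depth.
For tanh, the leading error of mean field theory comes instead from fluctuations of the forward length.

\paragraph{Open Problems.}
Under \eqref{eq:ordered} we prove contraction of infinitesimal angles only.
Does the cosine between the images of two distinct inputs also tend to $1$?
For $\alpha\le1/2$, the widths below $5$ and the lower singular values remain to be treated.
The reduced architecture lacks the isotropy used here and needs a different argument.

\begin{thebibliography}{99}
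\small
\bibitem{anderson} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 1955.
\bibitem{bl} H. Brezis and E. Lieb. A relation between pointwise convergence of functions and convergence of functionals. \emph{Proc. Amer. Math. Soc.} 88, 1983.
\bibitem{caesar} A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.
\bibitem{doshi} D. Doshi, T. He and A. Gromov. Critical initialization of wide and deep neural networks through partial Jacobians: general theory and applications. arXiv:2111.12143, 2021.
\bibitem{de} A. Dvoretzky and P. Erd\H os. Some problems on random walk in space. \emph{Proc. Second Berkeley Symposium}, 1951.
\bibitem{hn} B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376, 2020.
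\bibitem{hayou} S. Hayou. On the infinite-depth limit of finite-width neural networks. arXiv:2210.00688, 2022.
\bibitem{hy} S. Hayou and G. Yang. Width and depth limits commute in residual networks. arXiv:2302.00453, 2023.
\bibitem{khas} R. Z. Khasminskii. Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. \emph{Theory Probab. Appl.} 12, 1967.
\bibitem{ksk} C. Kogler, T. Schwarz and S. Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949, 2026.
\bibitem{lejan} Y. Le Jan. On isotropic Brownian motions. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1985.
\bibitem{lnr} M. B. Li, M. Nica and D. M. Roy. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. arXiv:2106.04013, 2021.
\bibitem{newman} C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. \emph{Comm. Math. Phys.} 103, 1986.
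\bibitem{pf} S. Peluchetti and S. Favaro. Infinitely deep neural networks as diffusion processes. arXiv:1905.11065, 2019.
\bibitem{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NIPS}, 2016.
\bibitem{schoenholz} S. S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. \emph{ICLR}, 2017.
\bibitem{williams} D. Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.
\bibitem{yang} G. Yang. Scaling limits of wide neural networks with weight sharing: Gaussian process behavior, gradient independence, and neural tangent kernel derivation. arXiv:1902.04760, 2019.
\bibitem{ys} G. Yang and S. S. Schoenholz. Mean field residual networks: on the edge of chaos. \emph{NIPS}, 2017. arXiv:1712.08969.
\end{thebibliography}

\appendix

\section{A Listing of Main Theorems}

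\subsection{Tanh}

\begin{thm}\label{thm:tanh}
Let $\phi=\tanh$ and $N\ge5$. As $L\to\infty$,
\[
L^{-1/2}\log G_L\Rightarrow\sigma_w^{-1}K^{-1/2}\,\Gamma_N\Xi_N .
\]
The limit is positive, finite and not constant. It tends to $\mathcal A$ in probability as $N\to\infty$.
\end{thm}

\begin{thm}\label{thm:tanhunif}
Let $\phi=\tanh$. There are $c,C>0$, independent of $N$ and $L$, such that
\[
\E|\log G_L-\log\bar G_L|\le C\big(1+\sqrt{L/N}\big)\qquad(N\ge7,\ L\ge1).
\]
For each sufficiently large $N$, the left side is at least $c\sqrt{L/N}$ for all large $L$.
\end{thm}

\subsection{$\alpha$-ReLU}

\begin{thm}\label{thm:small}
Let $\phi=\psi_\alpha$ and $N\ge5$. If $0<\alpha<1/2$, then
\[
L^{-\beta}\log G_L\Rightarrow\sigma_w^{-1}K^{\beta-1}\,\Gamma_N\Xi_N,
\]
and the limit is positive, finite and not constant. If $\alpha=1/2$, then almost surely
\[
\frac{\log G_L}{\log^2L}\to\frac{N-3}{4(N-2)} .
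\]
\end{thm}

For $1/2<\alpha<1$ put
\[
\kappa=\frac{\alpha^2}{2\alpha-1},\qquad d=\kappa-\alpha^2=2(1-\alpha)\kappa,\qquad m=d+2\alpha,\qquad g(y)=1+\kappa-my .
\]
Note that $g\ge g(1)=(1-\alpha)^2$ on $[0,1]$.
For $1\le k<N$ let $\bar y_k$ be the mean of the probability density on $(0,1)$ proportional to
\[
\pi_k(y)=y^{k/2-1}(1-y)^{(N-k)/2-1}g(y)^{-(k+1)/2-\alpha(N-k-1)/m},
\]
and let $\bar y_N=1$.

\begin{thm}\label{thm:spectrum}
Let $1/2<\alpha<1$ and $N\ge3$. Almost surely, for each $1\le k\le N$,
\[
\lim_{L\to\infty}\frac{\log(s_1^2\cdots s_k^2)}{\log L}=R\,\frac{N-k-1}{N-2}\,\big(k-2(1-\alpha)\bar y_k\big).
\]
In particular $G_L=L^{R_N+o(1)}$, where $R_N=R\,(1-2(1-\alpha)\bar y_1)$.
\end{thm}

\begin{cor}\label{cor}
Let $1/2<\alpha<1$. The exponent $R_N$ satisfies \eqref{eq:expansion}.
Under \eqref{eq:ordered} we have $R_N<1/(1-\alpha)$, and the derivative of $x_0\mapsto x_L/|x_L|$ at the given input is almost surely $O(L^{-c})$ for some $c>0$.
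\end{cor}

\begin{thm}\label{thm:reluunif}
Let $1/2<\alpha<1$. There are $c,C>0$, independent of $N$ and $L$, such that
\[
\E|\log G_L-R\log L|\le C\big(1+N^{-1}\log L\big)\qquad(N\ge7,\ L\ge1).
\]
For each $N\ge7$, the left side is at least $cN^{-1}\log L$ for all large $L$.
\end{thm}

\section{Proofs}

Let $\mathcal F_l$ be generated by the first $l$ layers.
When we discuss a single layer we condition on $\mathcal F_{l-1}$ and drop indices.
Thus $x,p$ refer to its input, $x',p'$ to its output, and $q=\sigma_w^2p+\sigma_b^2$.
The $h_j$ are then independent $\Gaus(0,q)$ variables. We write
\begin{gather*}
\xh=x/|x|,\qquad\Pi=I-\xh\xh^T,\qquad\xi=(x'-x)/|x|,\qquad D=\operatorname{diag}\dot\phi(h),\qquad A=VDW,\\
S=\sigma_a^2+\sigma_v^2|\phi(h)|^2/N,\qquad Y=S/p,\qquad\omega(t)=\min(t,t^2).
\end{gather*}
The Jacobian of the layer is $I+A$.
It is almost surely invertible, since its determinant is a nonzero polynomial in $V$.

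\subsection{Preliminary Lemmas}

We use the following standard facts. The first three are martingale results; see \cite[Chapters 11 and 12]{williams}.
\begin{enumerate}
\item[(F1)] Suppose the increments of a martingale have conditional variances at most $Cw_l$, where $w_l\ge0$ is bounded and predictable.
Almost surely, the martingale converges if $\sum w_l<\infty$, and is $o(\sum_{l\le L}w_l)$ otherwise.
\item[(F2)] If the conditional probabilities of adapted events have an almost surely finite sum, then almost surely only finitely many of the events occur.
\item[(F3)] If $U_l>0$ is adapted and $m_l=\E[U_l/U_{l-1}\mid\mathcal F_{l-1}]<\infty$, then $\log U_L\le\sum_{l\le L}\log m_l+O(1)$ almost surely.
Indeed, $U_L/\prod_{l\le L}m_l$ is a positive martingale.
\item[(F4)] For $N\ge3$, almost surely $P(t)=t^{1+o(1)}$ and $\int_1^tP^{-1}\sim\frac N{N-2}\log t$.
The first statement follows from the law of the iterated logarithm and the escape rate in \cite{de}.
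The second is the ergodic theorem for the Ornstein--Uhlenbeck process $e^{-s/2}B(e^s)$.
\item[(F5)] If $Z$ is a centered Gaussian vector and $v$ is deterministic, then $|Z+v|$ stochastically dominates $|Z|$ \cite{anderson}.
\end{enumerate}

\begin{lemma}\label{lem:X}
Let $n\ge4$.
\begin{enumerate}
\item[(i)] If $r>0$ and $n\ge2r+2$, then $\E X_n(t)^{-r}$ is continuous and nonincreasing in $t\ge0$, and is at most $(1+(n-2r-2)t)^{-r}$.
\item[(ii)] $\Psi_n$ is $C^1$ and concave on $[0,\infty)$, with $\frac{n-2}{1+nt}\le\Psi_n'(t)\le n-2$ and $\Psi_n(t)\le\log(1+nt)$.
\item[(iii)] For $|\theta|\le1/4$ we have $|\E X_n(t)^\theta-1-\theta\Psi_n(t)|\le C_n\theta^2\omega(\sqrt t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=X_n(t)$. We have $\E e^{-sX}=(1+2st)^{-n/2}e^{-s/(1+2st)}$.
Integrate against $s^{r-1}ds/\Gamma(r)$ and substitute $w=s/(1+2st)$ to get
\[
\E X^{-r}=\frac1{\Gamma(r)}\int_0^{1/(2t)}w^{r-1}(1-2tw)^{n/2-r-1}e^{-w}dw .
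\]
This and $1-2tw\le e^{-2tw}$ give (i).

The Laplacian of $\log|v|^2$ is $2(n-2)|v|^{-2}$, so the heat equation gives $\Psi_n'=(n-2)\E X^{-1}$.
Now (ii) follows from (i), Jensen's inequality and $\E X=1+nt$.

For (iii), Taylor's formula gives
\[
|X^\theta-1-\theta\log X|\le\theta^2(\log X)^2(X^{1/4}+X^{-1/4})\le C\theta^2(X^{1/2}+X^{-1/2}-2).
\]
By (i) and Jensen's inequality, the last bracket has mean at most $\sqrt{1+nt}-1$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $N\ge5$.
Let $Q$ be an $N\times2$ matrix with orthonormal columns, and let $H$ have independent $\Gaus(0,\Sigma)$ rows.
Put $\varrho=\det((Q+H)^T(Q+H))$. Then for $0<\theta\le1$,
\[
\E\log\varrho\ge\Psi_{N-1}(\tr\Sigma),\qquad\E\varrho^{-\theta}\le\E X_{N-1}(\Sigma_{22})^{-\theta}.
\]
\end{lemma}

\begin{proof}
Let $t_1\le t_2$ be the eigenvalues of $\Sigma$.
Right multiplication by an orthogonal matrix preserves $\varrho$.
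So we may take the columns of $Q+H$ to be $v_i=e_i+\sqrt{t_i}Z_i$, with $e_1,e_2$ orthonormal and $Z_1,Z_2$ independent standard Gaussian vectors.
Let $s\in(0,1]$ be the sine of the angle between $e_1$ and $v_2$. Then
\[
\varrho=\big(s^2|v_2|^2\big)\cdot\big(s^{-2}\dist(v_1,\R v_2)^2\big).
\]
The first factor is $\dist(v_2,\R e_1)^2$ and has the law of $X_{N-1}(t_2)$.
Given $v_2$, the second has the law of $X_{N-1}(t_1/s^2)$.
Since $\Psi_{N-1}$ is increasing and concave and vanishes at $0$,
\[
\E\log\varrho\ge\Psi_{N-1}(t_2)+\Psi_{N-1}(t_1)\ge\Psi_{N-1}(t_1+t_2).
\]
The second claim follows from Lemma~\ref{lem:X}(i) and $t_2\ge\Sigma_{22}$.
\end{proof}

\subsection{Forward Dynamical Equations}

Given $(W,b)$, the increment $x'-x$ is $\Gaus(0,SI)$. Hence
\begin{equation}\label{eq:forward}
p'/p\ \text{ has conditional law }\ X_N(Y/N).
\end{equation}

\begin{lemma}\label{lem:clock}
Let $N\ge3$ and $0\le\alpha<1$. Almost surely,
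\begin{equation}\label{eq:clock}
p_L=L^{1/(1-\alpha)+o(1)},\qquad K\sum_{l\le L}p_{l-1}^{\alpha-1}\sim\frac{N\log L}{(N-2)(1-\alpha)} .
\end{equation}
If $\alpha<1/2$, then $L^{-\beta}\sum_{l\le L}q_l^{-1/2}\Rightarrow\sigma_w^{-1}K^{\beta-1}\Xi_N$, and $\Xi_N$ is positive, finite and not constant.
\end{lemma}

\begin{proof}
Take $B$ independent of all $(W_l,b_l)$.
Define recursively $T_0=0$, $T_l=T_{l-1}+S_l$ and $x_l=x_0+B(T_l)$.
By the strong Markov property, $(x_l)$ has the law of the activations, so it suffices to treat this process.

\textbf{Growth.}
The variables $U_l=S_l/(1+p_{l-1})^\alpha$ have bounded conditional moments of every order.
Since $T_l\ge\sigma_a^2l$, (F4) gives $p_l=T_l^{1+o(1)}\to\infty$, and so $\E[U_l\mid\mathcal F_{l-1}]\to K$.
By (F1) and the Borel--Cantelli lemma, $\sum_{l\le L}U_l\sim KL$ and $U_l\le l^{o(1)}$.
Hence $S_l/T_{l-1}$ and $S_l/p_{l-1}$ are at most $l^{\alpha-1+o(1)}$.
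For fixed $r>0$ it follows that
\[
T_l^r-T_{l-1}^r=U_l\,T_{l-1}^{r-1+\alpha+o(1)} .
\]
Summing with $r=1-\alpha\pm\eps$ and letting $\eps\to0$ gives $T_L=L^{1/(1-\alpha)+o(1)}$.
The same then holds for $p_L$.

\textbf{Sums.}
The variables $S_l^{-1}\sup_{T_{l-1}\le t\le T_l}|B(t)-B(T_{l-1})|^2$ have a common law with all moments finite, so they are at most $l^{o(1)}$.
Thus $P(t)/p_{l-1}\to1$ uniformly on $[T_{l-1},T_l]$.
For $0\le r\le1-\alpha$ and $w_l=(1+p_{l-1})^{-r}$ we obtain $\int_{T_{l-1}}^{T_l}P^{-r-\alpha}\sim w_lU_l$.
By (F4), $\sum w_lU_l=\infty$.
Applying (F1) to $\sum w_l(U_l-\E[U_l\mid\mathcal F_{l-1}])$ shows that $\sum w_l=\infty$ and
\begin{equation}\label{eq:sums}
K\sum_{l\le L}p_{l-1}^{-r}\sim\int_1^{T_L}P^{-r-\alpha}.
\end{equation}
The case $r=1-\alpha$ and (F4) complete \eqref{eq:clock}.

\textbf{Limit law.}
Let $\alpha<1/2$.
For $r<1$ the function $I_r$ is finite, since $\E P(t)^{-r}=Ct^{-r}$.
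It is also continuous, strictly increasing and unbounded.
So $F=I_{\alpha+1/2}\circ I_\alpha^{-1}$ is a continuous process.
By Brownian scaling, $(c^{-\beta}F(cs))_{s\ge0}$ has the law of $F$ for every $c>0$.
The cases $r=0$ and $r=1/2$ of \eqref{eq:sums} say that
\[
I_\alpha(T_L)\sim KL,\qquad\sigma_wK\sum_{l\le L}q_l^{-1/2}\sim F(I_\alpha(T_L)).
\]
Scaling with $c=KL$ and continuity of $F$ at $1$ give the stated limit.

For each $\eps\in(0,1)$ the event $\sup_{t\le1}P(t)\le\eps$ has positive probability.
On it, $I_\alpha^{-1}(1)\le1$ and $\Xi_N\ge\eps^{-1/2}$.
So $\Xi_N$ is not constant.
\end{proof}

\begin{lemma}\label{lem:moments}
For $N\ge7$, with constants independent of $N$ and $l$,
\[
\E p_l\le C(1+l)^{1/(1-\alpha)},\qquad\E p_l^{-2}\le C(1+l)^{-2/(1-\alpha)} .
\]
For tanh we also have $\Pr(p_l\le\sigma_a^2l/14)\le2^{-2N/7}$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\E p_l\le\E p_{l-1}+C(1+\E p_{l-1})^\alpha$, which implies the first bound.
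By \eqref{eq:forward} and Lemma~\ref{lem:X}(i), for $2\le r\le2N/7$,
\[
\E[(p')^{-r}\mid W,b]\le(p+S/7)^{-r}.
\]
For tanh, use $S\ge\sigma_a^2$ and the fact that $t\mapsto(t^{-1/r}+c)^{-r}$ is increasing and concave.
By induction $\E p_l^{-r}\le(p_0+\sigma_a^2l/7)^{-r}$.
The choices $r=2$ and $r=2N/7$ give the two remaining claims, the latter by Markov's inequality.

For $\psi_\alpha$, the Paley--Zygmund inequality gives $S\ge7cp^\alpha$ with conditional probability at least $c$, where $c\in(0,1)$ does not depend on $N$.
Put $\delta=(1-\alpha)/2$ and $t_l=\E p_l^{-2}$.
The function $t/(1+ct^\delta)$ is concave, being half the harmonic mean of $t$ and $t^{1-\delta}/c$. Therefore
\[
t_l\le(1-c)t_{l-1}+\frac{c\,t_{l-1}}{1+ct_{l-1}^\delta}\le t_{l-1}-c't_{l-1}^{1+\delta},
\]
where the last step uses $t_{l-1}\le t_0$.
So $t_l^{-\delta}\ge t_{l-1}^{-\delta}+\delta c'$, as required.
\end{proof}

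\subsection{Backward Dynamical Equations}

If $w$ is the $j$th row of $W$, Gaussian conditioning gives
\begin{equation}\label{eq:cond}
\E[w\mid h_j]=\frac{\sigma_w^2h_j}{Nq}\,x,\qquad
\E[ww^T\mid h_j]=\frac{\sigma_w^2}N\Big[I+\Big(1-\frac{\sigma_b^2}q\Big)\Big(\frac{h_j^2}q-1\Big)\xh\xh^T\Big].
\end{equation}
The gradient independence axiom would replace these by $0$ and $\sigma_w^2I/N$.

For $\alpha>1/2$ we have $\E\dot\phi(h_j)^2=\kappa c_\alpha q^{\alpha-1}$ and $\E[\dot\phi(h_j)^2(h_j^2/q-1)]=-dc_\alpha q^{\alpha-1}$.
For tanh the latter expectation is also nonpositive, because $\dot\phi(h)^2$ decreases in $|h|$.
In both cases, since $V$ is centered,
\begin{equation}\label{eq:upper}
\E|(I+A)u|^2\le(1+\gamma(q))|u|^2\qquad\text{for every }u .
\end{equation}

For a unit vector $e\perp x$ put
\[
\vartheta=\frac{\sigma_v^2}N|DWe|^2=\frac{\sigma^2}{N^2}\sum_{j=1}^N\dot\phi(h_j)^2\zeta_j^2 .
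\]
The $\zeta_j$ are independent standard Gaussians, independent of $(W\xh,b)$.
So the joint law of $(Y,\vartheta)$ does not depend on $e$.
Given $(W,b)$, the vector $Ae$ is $\Gaus(0,\vartheta I)$.
In $X_{N-1}(\vartheta)$, the Gaussian vector is understood to be independent of $\vartheta$.

\begin{lemma}\label{lem:area}
Let $N\ge5$, let $u$ not be parallel to $x$, and put $u'=(I+A)u$ and $\varrho=|x'\wedge u'|^2/|x\wedge u|^2$.
Then for $0<\theta\le1$,
\[
\E\log\varrho\ge\Big(1-\frac3N\Big)\E\log(1+Y+N\vartheta),\qquad\E\varrho^{-\theta}\le\E X_{N-1}(\vartheta)^{-\theta}.
\]
\end{lemma}

\begin{proof}
Rescale so that $u=e+r\xh$ with $e\perp x$ a unit vector.
Subtracting $r(\xh+\xi)$ from $u'$ gives
\[
\varrho=\big|(\xh+\xi)\wedge\big(e+Ae+r(A\xh-\xi)\big)\big|^2 .
\]
Given $(W,b)$, Lemma~\ref{lem:det} applies with $\Sigma_{11}=Y/N$ and
\[
\Sigma_{22}\ge\frac{\sigma_v^2}N\Big|DWe+r\big(DW\xh-\phi(h)/|x|\big)\Big|^2 .
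\]
Now condition on $(W\xh,b)$ only.
This fixes $Y$, $D$ and the vector multiplying $r$, while $DWe$ remains a centered Gaussian vector.
By (F5), $\Sigma_{22}$ stochastically dominates $\vartheta$.
The claims follow from the monotonicity in Lemma~\ref{lem:X}(i),(ii), together with the consequence $\Psi_{N-1}(t)\ge(1-3/N)\log(1+Nt)$ of (ii).
\end{proof}

\subsection{Tanh and $\alpha$-ReLU with $\alpha\le1/2$}

In this subsection $N\ge5$ is fixed, $0\le\alpha\le1/2$, and $\Psi=\Psi_{N-1}$. Put
\[
\lambda(q)=\E\Psi(\vartheta),\qquad\nu(q)=\E\,\omega(|\dot\phi(h_1)|).
\]
For $\alpha<1/2$ the function $\omega(|\dot\phi|)$ is integrable on $\R$, so $\nu=\Theta(q^{-1/2})$ as $q\to\infty$.
For $\alpha=1/2$ we have $\nu=\Theta(q^{-1/2}\log q)$.
In both cases $q^{\alpha-1}=o(\nu)$. By \eqref{eq:clock}, almost surely
\begin{equation}\label{eq:nularge}
\log L=o\Big(\sum_{l\le L}\nu(q_l)\Big).
\end{equation}

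\begin{lemma}\label{lem:sizes}
As $q\to\infty$,
\[
\E\omega(\sqrt\vartheta)+\E\omega(|A\Pi|)=O(\nu),\qquad\E\omega(|A\xh|)+\E|\xi|^2+\E|\xi||A|=o(\nu).
\]
\end{lemma}

\begin{proof}
We use $\omega(s+t)\le4\omega(s)+4\omega(t)$ and $\omega(st)\le\max(s,s^2)\omega(t)$.
The first bound follows because $V$, $D$ and $W\Pi$ are independent.

By \eqref{eq:cond}, $W\xh=r_1h+r_2Z$, where $r_1,r_2=O(q^{-1/2})$ are deterministic and $Z$ is a standard Gaussian vector independent of $h$.
Since $\E|Dh|^2=O(q^\alpha)$, we get $\E\omega(|A\xh|)=O(q^{\alpha-1}+q^{-1/2}\nu)$.

All $L^r$ norms of $|\xi|$ are $O(q^{(\alpha-1)/2})$, and those of $|V|$ and $|W|$ are bounded.
For $\psi_\alpha$ we have $\|\dot\phi(h_1)\|_r=O(q^{(\alpha-1)/2})$ when $1<r<1/(1-\alpha)$.
For tanh we have $\|\dot\phi(h_1)\|_2=O(q^{-1/4})$.
By H\"older's inequality, $\E|\xi||A|$ is $O(q^{\alpha-1})$ in the first case and $O(q^{-3/4})$ in the second.
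\end{proof}

\begin{lemma}\label{lem:adiabatic}
Almost surely, $\log G_L=\sum_{l\le L}\lambda(q_l)+o\big(\sum_{l\le L}\nu(q_l)\big)$.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1/4]$ and write $X=X_{N-1}(\vartheta)$.
In this proof an unsubscripted $C$ does not depend on $\theta$ or on the parameters $\delta,\eps$ introduced below.
By Lemmas~\ref{lem:X}(iii) and~\ref{lem:sizes}, for large $q$,
\begin{equation}\label{eq:smallmoments}
\E X^{\pm\theta}\le1\pm\theta\lambda+C\theta^2\nu .
\end{equation}

\textbf{Lower bound.}
Take a unit vector $u\perp x_0$ and apply (F3) to $|x_l\wedge J_lu|^{-2\theta}$.
Since $q_l\to\infty$, Lemma~\ref{lem:area} and \eqref{eq:smallmoments} give
\[
\log|x_L\wedge J_Lu|^2\ge\sum_{l\le L}\big(\lambda(q_l)-C\theta\nu(q_l)\big)-O(1).
\]
The left side is at most $\log G_L+O(\log L)$ by \eqref{eq:clock}.
Use \eqref{eq:nularge} and let $\theta\to0$ along a sequence.

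\textbf{Upper bound.}
We measure tangent vectors in a norm that discounts the direction of the activation.
For $\delta\in(0,1)$ let $M_x=\Pi+\delta\xh\xh^T$.
Then $M_{x'}(I+A)M_x^{-1}=I+E_0+E_1$, where $E_0=\Pi A\Pi$ and
\[
E_1=\delta\xh\xh^TA\Pi+\delta^{-1}M_xA\xh\xh^T+(M_{x'}-M_x)(I+A)M_x^{-1}.
\]
The matrix $M_{x'}-M_x$ is $O(|\xi|)$, and it differs from a linear function of $\xi$ by $O(|\xi|^2)$.
Both $A$ and $\xi$ are integrable and centered.
For fixed $\delta$, Lemma~\ref{lem:sizes} therefore gives
\begin{equation}\label{eq:E1}
\E\omega(|E_0|)\le C\nu,\qquad\E\omega(|E_1|)\le C\delta\nu+o(\nu),\qquad|\E E_1|=o(\nu).
\end{equation}

Let $v$ be a unit vector and $t=|\Pi v|^2$.
Then $|v+E_0v|^2$ has the law of $1-t+tX$, and concavity gives
\[
(1-t+tX)^\theta\le X^\theta+\theta(1-t)(X^{\theta-1}-X^\theta).
\]
As $N-1\ge4$, Lemma~\ref{lem:X}(i),(ii) and Jensen's inequality give $\E X^{\theta-1}\le1\le\E X^\theta$. Hence
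\begin{equation}\label{eq:E0}
\E|v+E_0v|^{2\theta}\le\E X^\theta .
\end{equation}

To restore $E_1$ we use an inequality of the kind in \cite{bl}.
Let $F(w)=|v+w|^{2\theta}-1-2\theta\,v\cdot w$.
For every $\eps>0$ there is $C_{\eps,\theta}$ such that
\begin{equation}\label{eq:bl}
|F(w+w')-F(w)|\le\eps\,\omega(|w|)+C_{\eps,\theta}\,\omega(|w'|)\qquad\text{for all }w,w' .
\end{equation}
Indeed, $|\nabla F(w)|\le C|w|$ for $|w|\le1/2$, $|\nabla F(w)|\le C$ for $|w|\ge2$, and $F$ is uniformly continuous on bounded sets.
So the first term on the right suffices when $|w'|\le c|w|$, for a small $c=c(\eps,\theta)$.
Otherwise the second term suffices, because $|F(w)|\le C\omega(|w|)$.
By rotation, the constants do not depend on $v$.

Apply \eqref{eq:bl} with $w=E_0v$, $w'=E_1v$ and $\eps=\theta^2$, and choose $\delta$ with $C_{\eps,\theta}\delta\le\theta^2$.
Together with \eqref{eq:smallmoments}--\eqref{eq:E0}, this gives
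\[
\E|v+E_0v+E_1v|^{2\theta}\le1+\theta\lambda+C\theta^2\nu
\]
for all large $q$, uniformly in $v$.
The left side is finite for every $q$.
Now (F3), applied to $|M_{x_l}J_lu|^{2\theta}$ for each basis vector $u$, yields
\[
\log G_L\le\sum_{l\le L}\big(\lambda(q_l)+C\theta\nu(q_l)\big)+O(1).
\]
Let $\theta\to0$ along a sequence.
\end{proof}

\begin{lemma}\label{lem:lambda}
As $q\to\infty$, we have $\lambda(q)\sim\Gamma_Nq^{-1/2}$ with $0<\Gamma_N<\infty$ if $\alpha<1/2$, and
$\lambda(q)\sim\frac{(N-3)\sigma^2\log q}{8N\sqrt{2\pi q}}$ if $\alpha=1/2$.
\end{lemma}

\begin{proof}
There is a bounded function $\rho$, tending to $0$ at $0$, such that
\[
0\le\Psi(t)+\Psi(t')-\Psi(t+t')\le\omega(\sqrt t)\,\rho(t') .
\]
For $t\le1$, write the middle expression as $\int_0^t(\Psi'(s)-\Psi'(s+t'))ds$ and note that $\Psi'$ is uniformly continuous, being bounded, monotone and continuous.
For $t\ge1$, bound it by $\min(\Psi(t),\Psi(t'))\le C\sqrt t\min(1,t')$.

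Take for $t$ each summand of $\vartheta$ in turn, and for $t'$ the sum of the earlier ones.
Then $t'$ is independent of $t$ and tends to $0$ in probability. We obtain
\[
\lambda(q)=\frac N{\sqrt{2\pi q}}\int f(h)e^{-h^2/(2q)}dh+o(\nu),\qquad f(h)=\E\Psi\Big(\frac{\sigma^2\dot\phi(h)^2\zeta^2}{N^2}\Big)\le C\omega(|\dot\phi(h)|).
\]
For $\alpha<1/2$ apply dominated convergence.
For $\alpha=1/2$, the function $f$ is locally integrable, vanishes for $h<0$, and satisfies $f(h)\sim(N-3)\sigma^2/(4N^2h)$ as $h\to\infty$, because $\Psi'(0)=N-3$.
It remains to use $\int_1^\infty h^{-1}e^{-h^2/(2q)}dh\sim\frac12\log q$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:tanh} and~\ref{thm:small}]
By Lemmas~\ref{lem:adiabatic} and~\ref{lem:lambda}, $\log G_L\sim\sum_{l\le L}\lambda(q_l)$ almost surely.
For $\alpha<1/2$, including tanh, Lemma~\ref{lem:clock} gives the limit laws.

For $\alpha=1/2$ we have $K=\sigma_v^2\sigma_w/\sqrt{2\pi}$ and $\log q_l\sim2\log l$. Hence
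\[
\lambda(q_l)\sim\frac{N-3}{4N}Kp_{l-1}^{-1/2}\log l .
\]
By \eqref{eq:clock} and summation by parts, $K\sum_{l\le L}p_{l-1}^{-1/2}\log l\sim\frac N{N-2}\log^2L$.
This gives the stated constant.

It remains to let $N\to\infty$ for tanh.
By Lemma~\ref{lem:X}(ii), $N\Psi_{N-1}(t/N^2)$ is at most $t$ and tends to $t$.
So $\Gamma_N\to\sigma^2(2\pi)^{-1/2}\int\dot\phi^2=\frac23\sqrt{2/\pi}\,\sigma^2$.
Next, $U=P(t)/t$ is an average of $N$ squared standard Gaussians, and
\[
\E\big|U^{-1/2}-1+\tfrac12(U-1)\big|\le C\,\E\big[(U-1)^2(1+U^{-1/2})\big]=O(1/N).
\]
Therefore, up to an error $O(1/N)$ in $L^1$,
\[
\Xi_N=2-\frac12\int_0^1t^{-1/2}\big(P(t)/t-1\big)dt .
\]
The integral is an average of $N$ independent copies of a centered variable with finite positive variance. Thus
\begin{equation}\label{eq:clt}
\sqrt N(\Xi_N-2)\ \text{ converges in law to a nondegenerate Gaussian.}
\end{equation}
In particular $\sigma_w^{-1}K^{-1/2}\Gamma_N\Xi_N\to\mathcal A$ in probability.
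\end{proof}

\subsection{$\alpha$-ReLU with $\alpha>1/2$}

Fix $\eta\in(0,1/2)$ with $2(1+\eta)(1-\alpha)<1$.
Then $\dot\phi(h_j)$ has a finite moment of some order greater than $2+2\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Put $\Delta=\sigma^2c_\alpha q^{\alpha-1}/N$, which is bounded since $q\ge\sigma_b^2$.
By \eqref{eq:clock}, almost surely
\begin{equation}\label{eq:Delta}
\sum_{l\le L}\Delta_l\sim\frac{\log L}{(N-2)(1-\alpha)},\qquad\sum_l\Delta_l^{1+\eta}<\infty .
\end{equation}

\textbf{One layer.}
Assume $p\ge1$, so that $1/p=O(\Delta^2)$.
The pair $(\xi,A)$ is centered, and H\"older's inequality gives $\E(|\xi|+|A|)^{2+2\eta}=O(\Delta^{1+\eta})$.
By \eqref{eq:cond} and the identity $h\dot\phi(h)=\alpha\phi(h)$, its second moments equal $\Delta\langle\cdot\rangle+O(\Delta^2)$, where
\begin{equation}\label{eq:bracket}
\langle\xi_i\xi_j\rangle=\delta_{ij},\qquad
\langle A_{ia}\xi_j\rangle=\alpha\delta_{ij}\xh_a,\qquad
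\langle A_{ia}A_{jb}\rangle=\delta_{ij}(\kappa\delta_{ab}-d\xh_a\xh_b).
\end{equation}
Call the layer \emph{good} if $p\ge1$ and $|\xi|+|A|\le1/2$.
By Markov's inequality, \eqref{eq:Delta} and (F2), almost surely all but finitely many layers are good.

Let $F(\xi,A)$ vanish at $0$ and have bounded $C^3$ norm on $\{|\xi|+|A|\le1/2\}$, and let $F_2$ be its quadratic Taylor term.
The moment of order $2+2\eta$ controls both the Taylor remainder and the effect of truncating the linear and quadratic terms. Hence
\begin{equation}\label{eq:taylor}
\E[F;\text{good}]=\Delta\langle F_2\rangle+O(\Delta^{1+\eta}),\qquad\E[F^2;\text{good}]=O(\Delta).
\end{equation}

Let $U$ be a $k$-plane, and let $y$ be the squared length of the projection of $\xh$ on $U$.
Write vectors and matrices in blocks according to $U\oplus U^\perp$.
We apply \eqref{eq:taylor} to the change of volume and to the change of $y$.
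By compactness, the $C^3$ bounds are uniform in $U$ and $\xh$.

\textbf{Volume.}
The map $I+A$ multiplies squared volume in $U$ by a factor whose logarithm, to second order, is
\[
2\tr A_{11}+\|A_{21}\|_F^2-\tr(A_{11}^2).
\]
By \eqref{eq:bracket}, the bracket of the quadratic term is
\begin{equation}\label{eq:volume}
(N-k-1)(k\kappa-dy).
\end{equation}

\textbf{Angle.}
Let $k<N$.
Write $\xh=ce+sf$ with unit vectors $e\in U$ and $f\in U^\perp$, where $c^2=y$ and $s^2=1-y$.
The plane $(I+A)U$ is the graph of $H=A_{21}(I+A_{11})^{-1}$.
With $v=\xh+\xi$, the new value of $y$ is
\[
y'=\frac{(v_1+H^Tv_2)^T(I+H^TH)^{-1}(v_1+H^Tv_2)}{1+2\xh\cdot\xi+|\xi|^2}.
\]
To second order the numerator is $y+n_1+n_2$, where
\begin{align*}
n_1&=2c\,e\cdot\xi+2cs\,f\cdot Ae,\\
n_2&=|\xi_1|^2+2c\,\xi_2\cdot A_{21}e+2s\,f\cdot A_{21}\xi_1-2cs\,f\cdot A_{21}A_{11}e+s^2|A_{21}^Tf|^2-c^2|A_{21}e|^2 .
\end{align*}
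The linear term of $y'-y$ is therefore
\[
\ell=n_1-2y\,\xh\cdot\xi=2cs\,[(se-cf)\cdot\xi+f\cdot Ae],
\]
and its quadratic term is $n_2-y|\xi|^2-2(\xh\cdot\xi)\ell$.
The third and fourth terms of $n_2$ pair different rows, so their brackets vanish.
From \eqref{eq:bracket},
\begin{gather*}
\langle\ell^2\rangle=4y(1-y)g(y),\qquad\langle(\xh\cdot\xi)\ell\rangle=2\alpha y(1-y),\\
\langle n_2\rangle=k+2\alpha(N-k)y+(1-y)(k\kappa-dy)-(N-k)y(\kappa-dy).
\end{gather*}
So the quadratic term of $y'-y$ has bracket
\[
\mu(y)=\langle n_2\rangle-Ny-4\alpha y(1-y)=g(y)(k-Ny)+y(1-y)\big[(k-1)m+2\alpha(N-k-1)\big].
\]
For $\varphi\in C^3[0,1]$, the quadratic term of $\varphi(y')-\varphi(y)$ consequently has bracket
\[
\mathcal L\varphi=2y(1-y)g\,\varphi''+\mu\varphi' .
\]

\textbf{Averaging.}
Let $\Phi=y(1-y)g\,\pi_k$.
Logarithmic differentiation gives $2\Phi'=\mu\pi_k$, so $\pi_k\mathcal L\varphi=(2\Phi\varphi')'$.
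Define $\varphi$, up to a constant, by
\[
\varphi'(y)=\frac1{2\Phi(y)}\int_0^y(t-\bar y_k)\pi_k(t)\,dt .
\]
Then $\mathcal L\varphi=y-\bar y_k$.
The substitution $t=yt'$ shows that near $0$ the integral is $y^{k/2}$ times a smooth function, so $\varphi$ is smooth at $0$.
The integral over $[0,1]$ vanishes, so the same argument applies at $1$.
For $k=N$ we have $y\equiv1$ and take $\varphi=0$.

Now transport a coordinate $k$-frame by $J_l$.
Let $\mathrm{vol}_l$ be its volume and $y_l$ the value of $y$ for its span, and put
\[
O_l=\log\mathrm{vol}_l^2+(N-k-1)\,d\,\varphi(y_l).
\]
By \eqref{eq:taylor} and \eqref{eq:volume}, on $\{p_{l-1}\ge1\}$ the variable $(O_l-O_{l-1})\mathbf 1_{\text{good}}$ has conditional mean
\[
\Delta_l(N-k-1)(k\kappa-d\bar y_k)+O(\Delta_l^{1+\eta})
\]
and conditional variance $O(\Delta_l)$.
The finitely many layers that are not good contribute a finite amount, and $\varphi$ is bounded.
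By (F1) and \eqref{eq:Delta}, almost surely
\[
\frac{\log\mathrm{vol}_L^2}{\log L}\to\frac{(N-k-1)(k\kappa-d\bar y_k)}{(N-2)(1-\alpha)} .
\]
This is the claimed value, since $R=\kappa/(1-\alpha)$ and $d=2(1-\alpha)\kappa$.
Finally, $s_1\cdots s_k$ is the norm of the $k$th exterior power of $J_L$.
It is therefore within a constant factor of the largest $\mathrm{vol}_L$ over the finitely many coordinate frames.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The density $\pi_1$ is proportional to $y^{-1/2}e^{(N-3)F(y)}g(y)^{-1-\alpha/m}$, where
\[
F(y)=\tfrac12\log(1-y)-\frac\alpha m\log\frac{g(y)}{g(0)},\qquad F'(y)=-\frac{g(y)-2\alpha(1-y)}{2(1-y)g(y)} .
\]
The last numerator is affine.
Its values at $0$ and $1$ are $1+\kappa-2\alpha=\frac{(1-\alpha)(3\alpha-1)}{2\alpha-1}$ and $(1-\alpha)^2$.
Hence $F(y)\le-cy$ for some $c>0$.
Substituting $y=t/N$ and using dominated convergence,
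\[
N\bar y_1\to\frac1{2|F'(0)|}=\frac{1+\kappa}{1+\kappa-2\alpha}=\frac{\alpha^2+2\alpha-1}{(1-\alpha)(3\alpha-1)} .
\]
This gives \eqref{eq:expansion}.

Next, $R_N<1/(1-\alpha)$ is equivalent to $\bar y_1>(\kappa-1)/d=(1-\alpha)/(2\alpha^2)$.
For $k=1$,
\[
\mu(y)=1+\kappa-[N(1+\kappa-2\alpha)+m+4\alpha]\,y+(Nd+4\alpha)y^2,
\]
and $\int_0^1\mu\pi_1=2\Phi(1)-2\Phi(0)=0$.
Dropping the positive quadratic term gives
\[
\bar y_1>\frac{1+\kappa}{N(1+\kappa-2\alpha)+m+4\alpha}.
\]
The right side is at least $(1-\alpha)/(2\alpha^2)$ exactly when the upper bound in \eqref{eq:ordered} holds.
The derivative of $x_L/|x_L|$ has squared norm at most $s_1^2/|x_L|^2=L^{R_N-1/(1-\alpha)+o(1)}$, which proves the last claim.
\end{proof}

\subsection{Bounds Uniform in the Width}

Here $N\ge7$, $\phi$ is tanh or $\psi_\alpha$ with $\alpha>1/2$, and no constant depends on $N$ or $L$.
Since $|\log U|\le2U-\log U$ for $U>0$,
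\begin{equation}\label{eq:principle}
\E U\le1\quad\text{implies}\quad\E|\log U|\le2-\E\log U .
\end{equation}
Let $\Lambda_L=\sum_{l\le L}\log(1+\gamma(q_l))$.
This is the mean field formula evaluated at the true lengths.
Note that $\E[N\vartheta]=\gamma(q)$.

\begin{lemma}\label{lem:deficit}
We have $\E|\log G_L-\Lambda_L|\le3+\sum_{l\le L}\E\,\mathcal E(p_{l-1})$, where, in terms of one layer,
\[
\mathcal E(p)=\log(1+\gamma)-\E\log(1+N\vartheta)+\E[N\vartheta\min(1,Y)]+\frac3N(\gamma+\E Y).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:upper}, $U=G_Le^{-\Lambda_L}$ has mean at most $1$.
For a unit vector $u\perp x_0$ we have $|J_lu|^2\ge|x_l\wedge J_lu|^2/|x_l|^2$, and the right side equals $1$ at $l=0$.
By Lemma~\ref{lem:area}, \eqref{eq:forward} and Lemma~\ref{lem:X}(ii), the increments of its logarithm have conditional mean at least
\begin{align*}
\Big(1-\frac3N\Big)\E\log(1+Y+N\vartheta)-\E\log(1+Y)
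&\ge\E\log\Big(1+\frac{N\vartheta}{1+Y}\Big)-\frac3N(\gamma+\E Y)\\
&\ge\log(1+\gamma)-\mathcal E(p).
\end{align*}
These logarithms are integrable by \eqref{eq:upper} and Lemmas~\ref{lem:moments} and~\ref{lem:area}.
By concavity, $\log G_L$ is at least $\log(1-1/N)$ plus the average of $\log|J_Lu|^2$ over an orthonormal basis of $x_0^\perp$.
So $\E\log U\ge-1-\sum_{l\le L}\E\,\mathcal E(p_{l-1})$, and \eqref{eq:principle} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tanhunif}]
We have $Y\le C/p$, $\gamma\le Cp^{-1/2}$ and
\[
\log(1+\gamma)-\E\log(1+N\vartheta)\le\tfrac12\operatorname{Var}(N\vartheta)\le Cp^{-1/2}/N .
\]
So $\mathcal E(p)\le Cp^{-3/2}+C(p^{-1/2}+p^{-1})/N$.
Lemmas~\ref{lem:moments} and~\ref{lem:deficit} give
\[
\E|\log G_L-\Lambda_L|\le C(1+\sqrt L/N).
\]

It remains to compare $\Lambda_L$ with $\log\bar G_L$.
Both $1-\Vt\phi(q)$ and $\gamma(q)$ have the form $v\int f(h)e^{-v^2h^2/2}dh$, with $v=q^{-1/2}$ and $f$ integrable.
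They are therefore Lipschitz functions of $q^{-1/2}$.
Put $e_l=\|q_l^{-1/2}-\bar q_l^{-1/2}\|_2$ and $H_l=\sum_{j\le l}e_j$.
Then $H_1=0$ and $\E|\Lambda_L-\log\bar G_L|\le CH_L$.

The process $p_l-\bar p_l-\sigma_v^2\sum_{j\le l}(\Vt\phi(q_j)-\Vt\phi(\bar q_j))$ is a martingale started at $0$.
Its increments have conditional variances at most $C(1+p_{l-1})/N$. Hence
\[
\|p_l-\bar p_l\|_2\le Cl/\sqrt N+CH_l .
\]
Note that $\bar p_l\ge\sigma_a^2l$.
On $\{p_l>\sigma_a^2l/14\}$ use the mean value theorem, and on the complement use H\"older's inequality and Lemma~\ref{lem:moments}.
For $l\ge1$ this gives
\[
e_{l+1}\le Cl^{-3/2}\|p_l-\bar p_l\|_2+Cl^{-1/2}2^{-N/14}.
\]
Thus $H_{l+1}\le(1+Cl^{-3/2})H_l+C(lN)^{-1/2}$.
It follows that $H_L\le C\sqrt{L/N}$, which proves the upper bound.

By \eqref{eq:mftanh}, Theorem~\ref{thm:tanh} and Fatou's lemma,
\[
\liminf_{L\to\infty}L^{-1/2}\,\E|\log G_L-\log\bar G_L|\ge\sigma_w^{-1}K^{-1/2}\Gamma_N\inf_{t\in\R}\E|\Xi_N-t| .
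\]
By \eqref{eq:clt}, the right side is at least a positive constant times $N^{-1/2}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reluunif}]
Put $z=p^{\alpha-1}+p^{-1}$.
By Lemma~\ref{lem:moments} and Jensen's inequality, its value at layer $l$ satisfies $\|z_l\|_2\le C/l$.
Within one layer, Minkowski's inequality gives $\|N\vartheta\|_{1+\eta}\le Cz$ and $\|Y\|_2\le Cz$.
Using $t-\log(1+t)\le t^{1+\eta}$, $\min(1,Y)\le Y^\eta$ and H\"older's inequality, we get $\mathcal E(p)\le C(z^{1+\eta}+z/N)$.
By Lemma~\ref{lem:deficit},
\[
\E|\log G_L-\Lambda_L|\le C(1+N^{-1}\log L).
\]

We next compare $\Lambda_L$ with $\kappa\log p_L$.
Let $\Lambda_L'=\sum_{l\le L}\log(1+\E[Y_l\mid\mathcal F_{l-1}])$.
By \eqref{eq:forward}, $p_Le^{-\Lambda_L'}/p_0$ has mean $1$.
By Lemma~\ref{lem:X}(ii), within one layer,
\[
\E\log(p'/p)\ge(1-2/N)\,\E\log(1+Y)\ge\log(1+\E Y)-C(z^2+z/N).
\]
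So \eqref{eq:principle} gives
\[
\E|\log p_L-\Lambda_L'|\le C(1+N^{-1}\log L).
\]
Moreover,
\[
\kappa\,\E Y-\gamma=\kappa\big(\sigma_a^2+\sigma_v^2\sigma_b^2c_\alpha q^{\alpha-1}\big)/p=O(1/p).
\]
Hence $|\log(1+\gamma)-\kappa\log(1+\E Y)|\le C(p^{-1}+z^2)$.
The expectations of these bounds are summable over the layers, so $\E|\Lambda_L-\kappa\Lambda_L'|\le C$.
Finally, the two bounds in Lemma~\ref{lem:moments} give $\E|\log p_L-(1-\alpha)^{-1}\log L|\le C$.
Since $R=\kappa/(1-\alpha)$, these four estimates prove the upper bound.

By Theorem~\ref{thm:spectrum} and Fatou's lemma,
\[
\liminf_{L\to\infty}\frac{\E|\log G_L-R\log L|}{\log L}\ge R-R_N .
\]
The right side is positive for each $N$ and is of order $1/N$ by \eqref{eq:expansion}.
\end{proof}

\end{document}
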